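# The Null Distribution of Regression Depth in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference by regression depth rests on the distribution of the depth of the true parameter. This distribution is known in simple regression, but with more regressors it depends on the design. We determine it up to a factor $C^p$, where $p$ is the number of parameters and $C$ is an absolute constant. Assume that the error signs are independent and fair, and that the $n$ design points are in general position. Then for every $k<n/2$, the probability of depth at most $k$ is within a factor $C^p$ of the binomial tail probability at $k$ times $(1+(n-2k)^2/(np))^{p-1}$. This extends the function counting theorem of Cover to dichotomies with any number of errors, and the factor $C^p$ cannot be replaced by $e^{o(p)}$. The main step is a new moment inequality for the cells of a hyperplane arrangement. It also shows that halfspaces attain Haussler's packing bound, up to a constant per dimension, under every distribution that gives no mass to hyperplanes. For polynomial regression with distinct design points we obtain an exact formula for the null distribution in every degree.

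## 1 Introduction

Let $Z_n=\{(x_i,y_i);\,i=1,\dots,n\}$ be a regression dataset with $x_i\in\mathbb R^p$ and $n\ge p\ge2$. An intercept corresponds to a last coordinate equal to 1. We assume that the design $X=(x_1,\dots,x_n)$ is in *general position*, meaning that any $p$ of the $x_i$ are linearly independent. A fit $\theta$ has residuals $r_i(\theta)=y_i-x_i^t\theta$. The following notion is due to Rousseeuw and Hubert [17].

**Definition 1.** *The regression depth of $\theta$ is*
$$\operatorname{rdepth}(\theta,Z_n)=\min_u\#\{i;\ r_i(\theta)\,x_i^tu\ge0\},$$
*where $u$ ranges over the vectors with $x_i^tu\ne0$ for all $i$.*

Suppose that $y_i=x_i^t\tilde\theta+e_i$ where, given $X$, the errors are independent and $P(e_i>0)=P(e_i<0)=1/2$. They may be skewed and heteroscedastic. The vector $\sigma$ of their signs is then uniform on $\{-1,1\}^n$. Let $\mathcal T$ be the set of sign vectors $(\operatorname{sign}x_i^tu)_{i\le n}$ with no zero entry, and write dist for the Hamming distance. The null distribution of the depth is
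$$F_X(k)=P(\operatorname{rdepth}(\tilde\theta,Z_n)\le k)=P(\operatorname{dist}(\sigma,\mathcal T)\le k).\tag{1}$$
Thus $2^nF_X(k)$ counts the dichotomies of the design that a linear function separates with at most $k$ errors.

Van Aelst, Rousseeuw, Hubert and Struyf [19] used $F_X$ to test regression coefficients. For $p=2$ they applied a formula of Daniels [5], which does not involve the design. For $p\ge3$ they had to simulate $F_X$ for each design. This raises the question of what replaces Daniels' formula, and of how much the design can matter.

At $k=0$ the design does not matter at all, since $\#\mathcal T=2\sum_{j<p}\binom{n-1}{j}$ (Wendel [22], Cover [4]). The case $k=1$ already depends on the design. It is dual to counting the complete cells of an arrangement (see Hernández-Ortiz et al. [9]). For general $k$, put
$$B(n,k)=2^{-n}\sum_{j\le k}\binom nj,\qquad \tau=\frac{(n-2k)^2}{n}.\tag{2}$$
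The union bound $F_X(k)\le\#\mathcal T\cdot B(n,k)$ underlies the inequality of Vapnik and Chervonenkis [20]. For empirical processes, Talagrand [18] showed that the power of $n$ in such a bound can be replaced by a power of $\tau$. The lower bounds known to us concern particular or worst-case distributions, as in Long [15], Balcan and Long [2], and Kontorovich and Larsen [13]. They leave open whether some designs behave much better than others.

We prove that for every design in general position and every $k<n/2$,
$$F_X(k)=e^{O(p)}\,(1+\tau/p)^{p-1}\,B(n,k),$$
with an absolute constant in the exponent. Section 2 states this result and its consequences for inference. Section 3 contains the geometric inequality behind the lower bound. In Section 4 we compute $F_X$ exactly for polynomial regression, and show that the error term cannot be improved to $e^{o(p)}$. The proofs are collected in the Appendix.

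Throughout, $d=p-1$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 2 The null distribution for a general design

**Theorem 1.** *There is an absolute constant $C$ such that for all $n\ge p\ge2$, all designs $X$ in general position and all integers $0\le k<n/2$,*
$$C^{-p}\Big(1+\frac\tau p\Big)^{p-1}B(n,k)\ \le\ F_X(k)\ \le\ C^{p}\Big(1+\frac\tau p\Big)^{p-1}B(n,k).\tag{3}$$

Up to a factor $e^{O(p)}$, the term $(1+\tau/p)^{p-1}$ is Cover's count for $p+\tau$ points. So the union bound becomes correct, on every design, once the $n$ observations in that count are replaced by $p+\tau$ observations.

The upper bound in (3) is a version of Talagrand's theorem [18] for random signs, with the exact binomial tail. Our proof borrows his partitioning idea and then applies the isoperimetric theorem of Harper [7]. The main new part is the lower bound. It needs no randomness, smoothness or conditioning of the design.

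In the range of the normal approximation, Theorem 1 takes a familiar form.

**Corollary 1.** *Under the conditions of Theorem 1, if $\tau\le\sqrt{np}$ then*
$$C^{-p}\le \frac{F_X(k)}{P(\chi^2_{2p-1}\ge\tau)}\le C^p .$$

The statistic $(n-2\operatorname{rdepth})^2/n$ therefore has the tail behavior of a chi-squared variable with $2p-1$ degrees of freedom, whatever the design. A quadratic sign statistic has $p$ degrees of freedom.

The same result holds for location depth. The cases $k=0$ and $p=2$ were solved exactly by Wendel [22] and Hodges [10].

**Corollary 2.** *Take $n\ge p\ge2$ independent observations from distributions on $\mathbb R^p$ that are symmetric about $0$ and give no mass to hyperplanes through $0$. For $k<n/2$, the probability that some closed halfspace containing $0$ holds at most $k$ observations satisfies both bounds in (3).*

We have not optimized $C$. Theorem 1 is informative when $\tau/p$ is large, and it does not replace simulation at conventional levels. For polynomial designs, Section 4 does.

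## 3 Cells and distances in an arrangement

The design defines $n$ great spheres $H_i=\{u\in S^d;\ x_i^tu=0\}$. They divide $S^d$ into closed cells, one for each element of $\mathcal T$. Each cell is a simple spherical $d$-polytope, and the arrangement has $2\binom nd$ vertices.

By (1), $F_X(k)$ is the measure of a union of Hamming balls centered at the cells. It could be much smaller than (3) if most cells were clustered around a few cells with very many faces. Individual cells can indeed have on the order of $n^{\lfloor d/2\rfloor}$ faces. The next theorem shows that such cells are rare. Let $|Q|$ denote the number of nonempty faces of a cell $Q$, including $Q$ itself.

**Theorem 2.** *For each $1\le q<2$ there is a constant $C_q$ such that every arrangement of $n\ge d+1$ great spheres in general position in $S^d$ satisfies*
$$\sum_Q|Q|^q\le 2\,C_q^{\,d}\binom nd.\tag{4}$$
*One can take $C_{3/2}=136$.*

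For $q=2$ and fixed $d$, Aronov, Matoušek and Sharir [1] proved the bound $O(n^d\log^{\lfloor d/2\rfloor-1}n)$. Their induction, which we also follow, goes back to Edelsbrunner, Seidel and Sharir [6]. For (3) we must avoid the logarithm and keep the constant exponential in $d$. We achieve both by taking $q<2$ and weighting the faces according to their dimension. For $q>2$ and even $d\ge2$, a single cell can violate (4).

For vertices $v$ and $w$, let $\operatorname{sep}(v,w)=\#\{i;\ (x_i^tv)(x_i^tw)<0\}$. Let $b_r(v)$ be the number of vertices $w$ with $\operatorname{sep}(v,w)\le r$. In a cubic grid this number is $e^{O(d)}(r/d)^d$ for $r\ge d$. Most vertices of any arrangement satisfy the same upper bound.

**Proposition 1.** *For an arrangement as in Theorem 2 with $d\ge1$, and any $r\ge2d$,*
$$\operatorname*{ave}_v\ b_r(v)^{1/2}\le C^d(r/d)^{d/2}.$$

Besides the lower bound in Theorem 1, this yields the metric entropy of halfspaces.

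**Corollary 3.** *Let $P$ be a distribution on $\mathbb R^d$ that gives no mass to hyperplanes, and let $0<\delta\le1$. Let $M(\delta)$ be the largest number of halfspaces whose pairwise symmetric differences have probability at least $\delta$. Then*
$$(c/\delta)^d\le M(\delta)\le(C/\delta)^d .$$

The upper bound follows from Haussler [8]. Lower bounds of this form were obtained for halfspaces through the origin by Long [15] under the uniform distribution on the sphere, and by Balcan and Long [2] under log-concave distributions.

## 4 Polynomial regression

### 4.1 An exact formula

Let $x_i=(t_i,t_i^2,\dots,t_i^d,1)^t$ with distinct $t_i$. We use the depth of Definition 1 for these regressors, not the univariate variant in [19, Section 5.3]. The null distribution does not depend on the $t_i$, and we denote it by $F_{n,p}$.

Define polynomials by $P_0=P_1=1$ and $P_{h+1}(z)=P_h(z)-z^2P_{h-1}(z)$. For $h\ge0$, $1\le a\le n$ and $0\le b\le a$ with $b\equiv d\pmod 2$, put
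$$\pi_h(a,b)=2^{1-n}\,\frac na\binom ab\,[z^{\,n-a-hb}]\,\frac{P_h(z)^{a-b}}{P_{h+1}(z)^{a}},\tag{5}$$
where $[z^j]$ extracts the coefficient of $z^j$. Let $\pi_h(0,0)$ be one minus the sum of the numbers (5), and let $\pi_h(a,b)=0$ in all other cases.

**Theorem 3.** *In polynomial regression of degree $d\ge1$ with $n\ge d+1$ distinct design points, we have for $0\le k<n/2$ that*
$$F_{n,p}(k)=1-\sum\pi_h(a,b),\tag{6}$$
*where the sum is over all integers $h,a,b\ge0$ with $a+dh<n-2k\le a-b+d(h+1)$.*

Formula (6) can be evaluated in time polynomial in $n$, uniformly in the degree. For $d=1$ only the term $\pi_{n-2k-1}(0,0)$ remains, which is another expression for Daniels' distribution.

As an example, take a quadratic fit to $n=8$ points and $k=0$. The nonzero terms are $\pi_1(4,0)=40/256$, $\pi_2(2,0)=96/256$ and $\pi_3(0,0)=62/256$. Hence $F_{8,3}(0)=58/256$, in agreement with Cover's count. Likewise $F_{8,3}(1)=194/256$ and $F_{8,3}(2)=254/256$.

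The proof repeatedly shortens all runs of signs by one. For periodic sequences, this operation and the associated counting are known from the box-ball system (Yoshihara, Yura and Tokihiro [23], Kuniba, Takagi and Takenouchi [14]).

### 4.2 The effect of the design

By Theorem 1, formula (6) gives $F_X(k)$ within a factor $C^{2p}$ for any other design in general position. A factor exponential in $p$ is unavoidable.

**Theorem 4.** *For infinitely many $p$ there exist $n$, $k<n/2$ and a design $X$ in general position such that*
$$F_X(k)\ge\tfrac12\qquad\text{and}\qquad F_{n,p}(k)\le e^{-p/1000}.$$

Consequently no function of $(n,p,k)$ approximates $F_X(k)$ within a factor $e^{o(p)}$ for all designs.

## Appendix

We start with the geometric results, since Theorem 1 depends on them.

**Proof of Theorem 2.** Choose $t\ge8$ so large that
$$\gamma:=\frac{q(t+2)}{2(t+1)}<1.$$
Give a face of codimension $j$ the weight $t^{-j}$, and let $w(Q)$ be the total weight of the faces of $Q$. Put $\Phi(\mathcal A)=\sum_Qw(Q)^q$ for an arrangement $\mathcal A$. Let $\Phi(n,d)$ be its maximum over arrangements of $n$ spheres in general position in $S^d$.

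For a simple $d$-polytope we have $\sum_Ft^{\dim F}=\sum_{i=0}^dh_i(1+t)^i$, where $h_i=h_{d-i}\ge0$ by the Dehn–Sommerville relations (Ziegler [24, Section 8.3]). By this symmetry, the mean of $i$ under the weights $h_i(1+t)^i$ is at least $d/2$. Logarithmic differentiation in $t$ then shows that the weighted mean dimension of a face is at least $\frac t{1+t}\cdot\frac d2$. So the weighted mean codimension is at most $\gamma d/q$.

Let $w_i(Q)$ be the weight of the faces of $Q$ that are not contained in $H_i$. A face of codimension $j$ lies in exactly $j$ spheres, so $\sum_i(1-w_i(Q)/w(Q))\le\gamma d/q$. Since $(1-s)^q\ge1-qs$ on $[0,1]$, we get
$$\sum_{i=1}^nw_i(Q)^q\ge(n-\gamma d)\,w(Q)^q.\tag{7}$$

Now let $d\ge1$ and $n\ge d+2$. Fix $i$, and consider a cell $Q$ of the arrangement without $H_i$. By general position, $H_i$ contains no vertex of $Q$. If $H_i$ misses $Q$, then $Q$ is a cell of $\mathcal A$ with $w_i(Q)=w(Q)$.

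Otherwise $H_i$ splits $Q$ into two cells $Q_+$ and $Q_-$. Let $\alpha$ and $\beta$ be the weights of the faces of $Q$ lying strictly on the positive and on the negative side of $H_i$. Let $\omega$ be the weight of the faces that are cut. The cut faces correspond to the faces of $Q\cap H_i$, with the same codimension, so $\omega=w(Q\cap H_i)$. By convexity,
$$w_i(Q_+)^q+w_i(Q_-)^q=(\alpha+\omega)^q+(\beta+\omega)^q\le(\alpha+\beta+\omega)^q+\omega^q=w(Q)^q+w(Q\cap H_i)^q .$$
The sets $Q\cap H_i$ are the cells of the arrangement induced on $H_i$. Summing over $Q$ and $i$ and using (7) gives
$$(n-\gamma d)\,\Phi(n,d)\le n\,\big(\Phi(n-1,d)+\Phi(n-1,d-1)\big).\tag{8}$$

We claim that $\Phi(n,d)\le2K^d\binom nd$ with $K=\max(4,1/(1-\gamma))$. For $d=0$ there are two cells of weight 1. For $n=d+1\ge2$ there are $2^{d+1}$ simplices of weight at most $(9/8)^{d+1}$, and the claim holds as well. In the remaining cases, induction bounds the right side of (8) by
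$$2K^d\binom nd\Big(n-d+\frac dK\Big)\le2K^d\binom nd(n-\gamma d).$$
This proves the claim. As $|Q|\le t^dw(Q)$, we obtain (4) with $C_q=t^qK$. For $q=3/2$ we can take $t=8$ and $K=6$. □

**Proof of Proposition 1.** Put $\rho=d/r\le1/2$. For a vertex $v$, let $I(v)$ be the set of the $d$ indices $i$ with $v\in H_i$.

Fix $v$. Let $\mathcal F$ consist of all sets $J$ that are disjoint from $I(v)$ and contained in $I(w)$ for some vertex $w$ with $\operatorname{sep}(v,w)\le r$. This family is closed under taking subsets. Put $Z(v)=\sum_{J\in\mathcal F}\rho^{\#J}$. A vertex $w$ is determined up to sign by $I(w)\setminus I(v)$ and $I(w)\cap I(v)$, so
$$\rho^d\,b_r(v)\le2^{d+1}Z(v).\tag{9}$$

For each $J\in\mathcal F$ choose one such vertex $w_J$. Let $S_J$ be the set of indices counted in $\operatorname{sep}(v,w_J)$. It is disjoint from $J\cup I(v)$. Let $R$ contain each index outside $I(v)$ independently with probability $\rho$, and put
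$$g_v=\#\{J\in\mathcal F;\ J\subset R,\ S_J\cap R=\emptyset\}.$$
Then $Eg_v\ge(1-\rho)^rZ(v)\ge4^{-d}Z(v)$. Since $J'\setminus J\in\mathcal F$ whenever $J'\in\mathcal F$, we also have
$$Eg_v^2\le\sum_{J\in\mathcal F}\rho^{\#J}\sum_{J'\in\mathcal F}\rho^{\#(J'\setminus J)}\le2^dZ(v)^2 .$$
Hölder's inequality now gives
$$Eg_v^{1/2}\ge\frac{(Eg_v)^{3/2}}{(Eg_v^2)^{1/2}}\ge C^{-d}Z(v)^{1/2}.\tag{10}$$

Next we bound $g_v$ from above. If $R$ is empty then $g_v=1$. Otherwise consider the arrangement indexed by $R\cup I(v)$, and a set $J$ counted by $g_v$. No sphere of this arrangement strictly separates $v$ from $w_J$. Hence $w_J\ne-v$, and any cell $Q$ containing the direction of $v+w_J$ contains both points. Since $Q$ is simple and $w_J\in H_j$ for $j\in J$, the cell $Q$ has a face lying in exactly the spheres indexed by $J$. It follows that $g_v\le\sum_{Q\ni v}|Q|$, and so
$$g_v^{1/2}\le\sum_{Q\ni v}|Q|^{1/2}.$$

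Let $R'$ contain each of the $n$ indices independently with probability $\rho$. The event $I(v)\subset R'$ has probability $\rho^d$, and given this event $R'$ is distributed as $R\cup I(v)$. A cell $Q$ has at most $|Q|$ vertices. Applying Theorem 2 to the arrangement indexed by $R'$, we find
$$\rho^d\sum_v\big(Eg_v^{1/2}-1\big)\le E\Big[1_{\{\#R'>d\}}\sum_Q|Q|^{3/2}\Big]\le2\cdot136^d\,E\binom{\#R'}d=136^d\rho^d\cdot2\binom nd .$$
Thus $\operatorname{ave}_vEg_v^{1/2}\le1+136^d$. Together with (9) and (10) this proves the proposition. □

**Proof of Theorem 1.** Put $\lambda=1-2k/n$, so that $\tau=\lambda^2n$. The lower bound uses Lemma 1, and the upper bound uses Lemmas 2 and 3.

**Lemma 1.** *If $T,T'\in\{-1,1\}^n$ are at distance $\Delta$, then*
$$P\big(\operatorname{dist}(\sigma,T')\le k\ \big|\ \operatorname{dist}(\sigma,T)\le k\big)\le2e^{-\lambda^2\Delta/8}.$$

*Proof.* Let $j=\operatorname{dist}(\sigma,T)$. For $i\le k$ we have $\binom n{i-1}/\binom ni\le k/(n-k)\le e^{-2\lambda}$. So, given $j\le k$, the probability that $k-j>\lambda\Delta/2$ is at most $e^{-\lambda^2\Delta}$.

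Now condition on a value $j$ with $0\le k-j\le\lambda\Delta/2$. Among the $\Delta$ positions where $T$ and $T'$ differ, let $U$ count those where $\sigma$ differs from $T$. Then $U$ is hypergeometric with mean at most $(1-\lambda)\Delta/2$, and $\operatorname{dist}(\sigma,T')=j+\Delta-2U$. This distance is at most $k$ only if $U\ge EU+\lambda\Delta/4$. By Hoeffding [11], that event has probability at most $e^{-\lambda^2\Delta/8}$. □

*The lower bound.* Put $\kappa=\lambda^2/8$ and $r=d/\kappa$. For a vertex $v$, define
$$Y(v)=\sum_we^{-\kappa\operatorname{sep}(v,w)}\le\sum_{j\ge0}e^{-jd}\,b_{(j+1)r}(v).$$
By Proposition 1,
$$\operatorname*{ave}_vY(v)^{1/2}\le C^d\kappa^{-d/2}\sum_{j\ge0}\big((j+1)e^{-j}\big)^{d/2},$$
and the last series is bounded uniformly in $d\ge1$. By Markov's inequality there is a set $V$ of at least $\binom nd$ vertices on which $Y(v)\le(C/\kappa)^d$.

For each $v\in V$ let $T_v\in\mathcal T$ be the sign vector of a cell containing $v$. Then $\operatorname{dist}(T_v,T_w)\ge\operatorname{sep}(v,w)$. Let $W$ count the $v\in V$ with $\operatorname{dist}(\sigma,T_v)\le k$. We have $EW=\#V\cdot B(n,k)$, and Lemma 1 gives $EW^2\le2(C/\kappa)^dEW$. Since $\binom nd\ge(n/d)^d$,
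$$F_X(k)\ge P(W>0)\ge\frac{(EW)^2}{EW^2}\ge\Big(\frac{c\,\tau}d\Big)^dB(n,k).$$
Combined with the trivial bound $F_X(k)\ge B(n,k)$, this proves the first inequality of (3).

**Lemma 2.** *Let $A\subset\{-1,1\}^n$ be nonempty with VC dimension at most $d$, where $d\ge1$. For $0<\mu\le1/2$ put $L_T=\prod_i(1+\mu\sigma_iT_i)$. Then*
$$E\max_{T\in A}L_T\le C^d(1+\mu^2n/d)^d.$$

*Proof.* Let $\delta=\min(1,d/(\mu^2n))$. By Haussler [8], a subset of $A$ with pairwise distances larger than $\varepsilon n$ has at most $e(d+1)(2e/\varepsilon)^d$ elements, for $0<\varepsilon\le1$. Hence for each $j\ge0$ the set $A$ has a net of radius $2^{-j}\delta n$ and size at most $2^{jd}M$, where $M=(C/\delta)^d$. For large $j$ the net is $A$ itself.

Link each point of a net to a nearest point of the preceding net. Grouping the elements of $A$ by their ancestors gives nested partitions. The $j$th has at most $2^{jd}M$ classes, each of diameter at most $2^{2-j}\delta n$.

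Order $A$ so that all classes are intervals. For every $j\ge0$, cut this order after each $4^{jd}$ consecutive classes of the $j$th partition. This produces at most $M\sum_j2^{-jd}\le2M$ pieces, each of which meets at most $4^{jd}$ classes of the $j$th partition.

Fix a piece $A'$ and $T_0\in A'$, and put $a=\operatorname{artanh}\mu\le2\mu$. Under the law $P_0$ with density $L_{T_0}$, the coordinates of $\sigma$ are independent and $\sigma$ has mean $\mu T_0$. We have $L_T/L_{T_0}=\exp(a\,\sigma^t(T-T_0))$ and $T_0^t(T-T_0)\le0$. Therefore
$$E\max_{T\in A'}L_T\le E_0\,e^{aS},\qquad S=\max_{T\in A'}(\sigma-\mu T_0)^t(T-T_0).$$
The process in $S$ has subgaussian increments in the Euclidean metric. Its entropy integral is at most $C\sum_{j\ge1}\sqrt{2^{-j}\delta n\cdot jd}\le C\sqrt{\delta nd}$. Dudley's tail bound (Vershynin [21, Theorem 8.1.6]) gives
$$P_0\big(S>C\sqrt{\delta n}\,(\sqrt d+s)\big)\le2e^{-s^2}\qquad(s\ge0).$$
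Since $a\sqrt{\delta n}\le2\sqrt d$, it follows that $E_0e^{aS}\le C^d$. Summing over the pieces finishes the proof. □

**Lemma 3.** *For $A$ as in Lemma 2 and $n\ge d$,*
$$F:=P(\operatorname{dist}(\sigma,A)\le k)\le C^d(1+\tau/d)^dB(n,k).$$

*Proof.* If $\lambda>1/2$ then $n<4\tau$, and the result follows from the union bound and Sauer's inequality $\#A\le(en/d)^d$. Let $K$ be a large absolute constant. If $\tau\le Kd$, the result follows from the standard estimate $B(n,k)\ge ce^{-C\tau}$. So assume $\lambda\le1/2$ and $\tau>Kd$.

Suppose that $B(n,k+s)\le F$ for an integer $0\le s\le\lambda n/4$. Harper's theorem [7] states that if a subset of the cube has measure at least $B(n,i)$, then its $j$-neighborhood has measure at least $B(n,i+j)$. Hence $\operatorname{dist}(\sigma,A)$ is stochastically at most $\max(k,U-s)$, where $U$ is binomial $(n,1/2)$.

Take $\mu=\lambda-2s/n\in[\lambda/2,\lambda]$ and $\ell(j)=(1+\mu)^{n-j}(1-\mu)^j$. Then $\max_TL_T=\ell(\operatorname{dist}(\sigma,A))$, and $\ell$ is decreasing. Therefore
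$$E\max_TL_T\ge E\big[\ell(U-s)1_{\{U\ge k+s\}}\big]=e^{2s\operatorname{artanh}\mu}\,P(U'\ge k+s),$$
where $U'$ is binomial $(n,(1-\mu)/2)$. The mean of $U'$ is the integer $k+s$, which is therefore a median. By Lemma 2,
$$\lambda s\le2s\operatorname{artanh}\mu\le\Lambda:=Cd+d\log(1+\tau/d).\tag{11}$$

When $K$ is large, (11) fails for $s=\lfloor\lambda n/4\rfloor$. From now on let $s\ge0$ be the largest integer with $B(n,k+s)\le F$. Then $s+1\le\lambda n/4$, and (11) holds. Bounding the binomial tail by a geometric series, we get
$$F<B(n,k+s+1)\le\frac{2^{1-n}}\lambda\binom n{k+s+1}\le\frac{2^{1-n}}\lambda\binom nke^{2(s+1)\operatorname{artanh}\lambda}.$$

For $k-1/\lambda<i\le k$ we have $\binom n{i-1}/\binom ni\ge e^{-3\lambda}$, because $1/\lambda\le\lambda n/K$. Thus $B(n,k)\ge c\,2^{-n}\binom nk/\lambda$. Moreover $\operatorname{artanh}\lambda\le\operatorname{artanh}\mu+8s/(3n)$, so (11) yields
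$$2(s+1)\operatorname{artanh}\lambda\le\log3+\Lambda+6\Lambda^2/\tau\le\Lambda+Cd .$$
Hence $F\le C^de^\Lambda B(n,k)$, as required. □

*The upper bound.* Let $\mathcal T_+=\{T\in\mathcal T;\ T_1=1\}$, so that $\mathcal T=\mathcal T_+\cup(-\mathcal T_+)$. If $\mathcal T_+$ shattered $p$ indices, then $\mathcal T$ would shatter these indices together with the index 1. This is impossible, since $p+1$ vectors in $\mathbb R^p$ are dependent. So $\mathcal T_+$ has VC dimension at most $d$. Applying Lemma 3 to $\mathcal T_+$ and $-\mathcal T_+$ gives the second inequality of (3). □

**Proof of Corollary 1.** Stirling's formula gives
$$\log B(n,k)=-\frac\tau2-\frac12\log(1+\tau)+O\Big(1+\frac{\tau^2}n\Big).$$
For $\tau\le\sqrt{np}$, Theorem 1 thus reads $F_X(k)=e^{O(p)}(1+\tau/p)^{p-3/2}e^{-\tau/2}$.

On the other hand, for $\nu\ge3$,
$$P(\chi^2_\nu\ge\tau)=e^{O(\nu)}(1+\tau/\nu)^{\nu/2-1}e^{-\tau/2}.$$
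Indeed, for $\tau\ge2\nu$ the tail lies between two and four times the density, and for smaller $\tau$ both sides are $e^{O(\nu)}$. Now take $\nu=2p-1$. □

**Proof of Corollary 2.** Condition on the observations up to sign. They then equal $\sigma_ix_i$, with $\sigma$ uniform and the $x_i$ almost surely in general position. The smallest number of them in a closed halfspace containing $0$ is $\operatorname{dist}(\sigma,\mathcal T)$. Apply Theorem 1 and take expectations. □

**Proof of Corollary 3.** Draw $z_1,z_2,\dots$ from $P$ and put $x_i=(z_i^t,1)^t$. Almost surely these vectors are in general position. By [20], the empirical probabilities of symmetric differences of halfspaces converge uniformly. Take $n\ge d/\delta$ so large that the error is below $\delta/2$.

The upper bound follows from Haussler's theorem applied to $\mathcal T_+$ and $-\mathcal T_+$.

For the lower bound let $r=2\delta n$. By Proposition 1, at least $\binom nd$ vertices satisfy $b_r(v)\le(Cr/d)^d$. A greedy selection among them gives at least $(c/\delta)^d$ vertices with pairwise $\operatorname{sep}>r$. Cells containing these vertices define halfspaces whose symmetric differences have empirical probability above $2\delta$, hence probability above $\delta$. □

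**Proof of Theorem 3.** Order the $t_i$ increasingly. Then $\mathcal T$ consists of the sign sequences with at most $d$ sign changes.

Extend any word $\sigma$ of length $a\ge1$ to all integer indices by $\sigma_{i+a}=(-1)^d\sigma_i$. Let $c(\sigma)$ be the number of $i\in\{1,\dots,a\}$ with $\sigma_i\ne\sigma_{i+1}$. Then $c(\sigma)\equiv d\pmod2$, and for each $b$ of this parity there are $2\binom ab$ words with $c(\sigma)=b$. By parity, a word has at most $d$ ordinary sign changes if and only if $c(\sigma)\le d$. Let $\operatorname{dep}(\sigma)$ be the distance from $\sigma$ to the set of such words.

Let $\sigma'$ be obtained by deleting all letters with $\sigma_i\ne\sigma_{i+1}$, that is, the last letter of each run. Deleting letters cannot increase $c$. The empty word has $c=\operatorname{dep}=0$.

*Step 1: if $b=c(\sigma)>d$, then $\operatorname{dep}(\sigma)=\operatorname{dep}(\sigma')+(b-d)/2$.*

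Consider a word made of $b$ cyclically arranged runs of alternating sign, where we now allow runs of length zero. We claim that its depth is the least total length of $(b-d)/2$ pairwise nonadjacent runs. This is clear for the empty word.

Flipping such a set of runs leaves at most $d$ changes, which gives one inequality. For the other, take a nearest word $T$ with $c(T)\le d$. If $T$ agrees with the given word somewhere in a run, make it agree on the whole run. This increases neither the distance nor $c(T)$. On an empty run, give $T$ the sign of its preceding letter. Now $T$ is obtained by flipping a proper subset of the runs. Each maximal block of flipped runs removes exactly two changes, so there are at least $(b-d)/2$ blocks. Choosing one run from each of $(b-d)/2$ blocks proves the claim.

Passing to $\sigma'$ lowers every run length by one, so Step 1 follows.

*Step 2: the depth as a minimum.*

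Let $n_h$ and $c_h$ be the length and the number of changes of the word obtained from $\sigma$ by $h$ reductions. Then $n_0=n$ and $n_{h+1}=n_h-c_h$, and $c_h$ decreases to 0. The sequence $g_h=n_h+dh$ has increments $d-c_h$. It is therefore convex, tends to infinity, and is minimal at the first $h$ with $c_h\le d$. By Step 1,
$$n-2\operatorname{dep}(\sigma)=\min_hg_h .$$
Thus $\operatorname{dep}(\sigma)>k$ if and only if $g_h<n-2k\le g_{h+1}$ for some $h$, and this $h$ is unique. To obtain (6) it remains to show that $P(n_h=a,\,c_h=b)=\pi_h(a,b)$ for $a\ge1$.

*Step 3: counting.*

Call a set $\mathcal W$ of nonempty words invariant if it is closed under the shift $(\sigma_i)\mapsto(\sigma_{i+1})$. Its preimage $\mathcal W^*=\{\sigma;\ \sigma'\in\mathcal W\}$ is then invariant too. Writing $|\sigma|$ for the length, put
$$G(\mathcal W;z,y)=\sum_{\sigma\in\mathcal W}\frac{z^{|\sigma|}y^{c(\sigma)}}{|\sigma|}.$$

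Suppose first that all words of $\mathcal W$ have length $a$ and $b$ changes. By invariance, the last letter survives the reduction in a fraction $a/m$ of the words of length $m$ in $\mathcal W^*$. Cut such a word after each surviving letter. If $s$ and $s'$ are consecutive survivors, the piece after $s$ is an alternating string that starts with the sign of $s$ and ends with $s'$. Conversely, any choice of such strings gives a word with the prescribed survivors.

A piece of length $j$ accounts for $j-1$ changes, and $j$ is odd exactly when $s=s'$. The generating function of a piece is therefore $z/(1-z^2y^2)$ if $s=s'$, and $zy$ times this otherwise. Hence
$$G(\mathcal W^*;z,y)=G\Big(\mathcal W;\frac z{1-z^2y^2},\,zy\Big).\tag{12}$$
By linearity, (12) holds for every invariant $\mathcal W$.

The recursion for $P_h$ implies $P_{h+1}^2-P_hP_{h+2}=z^{2h+2}$. It follows by induction that $h$ applications of the substitution in (12) take $(z,1)$ to $(zP_h/P_{h+1},\,z^h/P_h)$. Let $\mathcal W$ consist of all $2\binom ab$ words with length $a$ and $b$ changes, and extract the coefficient of $z^n$. This gives (5). □

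**Proof of Theorem 4.** Write
$$D=\max_{T\in\mathcal T}\sigma^tT=n-2\operatorname{dist}(\sigma,\mathcal T).$$

*The polynomial design has $ED\le2\sqrt{np}$.* Let $h=\lceil\sqrt{n/p}\rceil$. Run a walk on $\{1,\dots,h\}$ with uniform start and steps $\sigma_i$, omitting any step that would leave this set. The uniform law is stationary, so the expected number of omitted steps is $n/h$. On each of the at most $p$ constant stretches of $T\in\mathcal T$, the other steps contribute at most $h-1$ to $\sigma^tT$. Hence $ED\le n/h+p(h-1)\le2\sqrt{np}$.

*Some design has $ED>2.1\sqrt{np}$.* We use the ground state formula for spherical spin glasses (Chen and Sen [3]; see also Jagannath and Tobasco [12]). Let $\zeta$ be a polynomial with nonnegative coefficients and no constant or linear term, and let $\eta\ge0$. If $H$ is a centered gaussian process on $S^{p-1}$ with covariance $\zeta(u^tv)$, then
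$$\lim_{p\to\infty}p^{-1/2}E\max_u\big(H(u)+\eta\sqrt p\,u_1\big)=\inf_\nu\frac12\Big(\eta^2\nu(0)+\int_0^1\zeta''\nu+\int_0^1\frac1\nu\Big),\tag{13}$$
where $\nu$ ranges over the positive, nonincreasing, concave functions on $[0,1]$.

Let $\xi(s)=\frac2\pi\arcsin s$, whose Taylor coefficients are nonnegative. Take $\eta^2=\xi'(0)=2/\pi$, and let $\zeta$ consist of the terms of $\xi$ of degrees 3 to $J$. The function $\psi=(4/\pi-\xi'')_+$ is supported on $[0,2^{-1/2}]$ and has integral $\eta^2$. Thus $\eta^2\nu(0)\ge\int\psi\nu$, and (13) is at least $\int\sqrt{\zeta''+\psi}$. As $J\to\infty$ this increases to
$$\sqrt{\frac2\pi}\Big(1+\int_{2^{-1/2}}^1\frac{s^{1/2}\,ds}{(1-s^2)^{3/4}}\Big)\ge\sqrt{\frac2\pi}\,\big(1+2^{3/4}\big)>2.13 .$$

By rotation invariance, replacing $\sqrt p\,u_1$ in (13) by $g^tu$, with $g$ an independent standard gaussian vector, does not change the limit. Adding an independent centered process for the degrees above $J$ can only increase the expected maximum. So there exist $p_0$ and a finite set $U\subset S^{p_0-1}$ on which the gaussian process with covariance $\xi(u^tv)$ has expected maximum above $2.1\sqrt{p_0}$.

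For standard gaussian $x_i$, the vector $(\sigma_i\operatorname{sign}x_i^tu)_{u\in U}$ has exactly this covariance. By the central limit theorem and the boundedness of second moments, there is a design of some size $n_0$ with $ED>2.1\sqrt{n_0p_0}$.

*Conclusion.* Place $L$ copies of this design in orthogonal subspaces, so that $n=Ln_0$, $p=Lp_0$ and $ED>2.1\sqrt{np}$. A small perturbation gives a design $X$ in general position without losing any sign vector. Multiplying the $x_i$ by nonzero scalars does not affect $F_X$, so we can also arrange for an intercept.

Changing one sign changes $D$ by at most 2. By McDiarmid [16], each of the events $D\ge ED+s$ and $D\le ED-s$ has probability at most $e^{-s^2/(2n)}$. Choose $k$ with $|n-2k-2.05\sqrt{np}|\le1$. For large $L$ we then have $F_X(k)\ge1/2$ and $F_{n,p}(k)\le e^{-p/1000}$. □
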